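# Tight bounds for a push-relabel algorithm for matroid membership

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst case of the push-relabel algorithm of Frank and Miklós for membership in a matroid polytope, taken over all the choices that the algorithm leaves open. On $n$ elements it is $\Theta(n^5)$ pushes and $\Theta(n^3)$ bases. Both orders are attained on series-parallel graphs, even if the element leaving a basis is selected by the lexicographic rule. With a Carathéodory reduction after each phase, and a free choice of the leaving element, the worst case is $\Theta(n^4)$ pushes.

## 1 Introduction

A point of a matroid base polytope can be certified by a convex combination of bases. Combinatorial membership algorithms, starting with that of Cunningham [3], build such a combination by exchanges, and they keep it short by Gaussian elimination (Carathéodory reduction). The push-relabel algorithm of Frank and Miklós [5, Section 3] is strongly polynomial without this reduction and without the lexicographic rule of Schönsleben [10]. They bound its number of operations by $O(n^6)$ and its number of bases by $O(n^3)$. With a reduction after each phase, their analysis gives $O(n^4)$ pushes and $O(n^5)$ time for the eliminations.

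We show how far these counts can be improved. For $n\le q\le n^3$, the longest run that never holds more than $q$ bases has
$$\Theta(n^4+qn^2)$$
pushes (Theorem 6.1). Thus $O(n^6)$ can be lowered to $O(n^5)$ and no further, and the reduction saves exactly a factor of order $n$ in pushes. Without it, the algorithm may express a point of the spanning tree polytope of a series-parallel graph with $n$ edges by $\Omega(n^3)$ distinct trees, after $\Omega(n^5)$ pushes. Our run with these properties obeys the lexicographic rule. For submodular flows, in contrast, that rule lowers the bound of [5] by a factor of $n$.

The lower bounds concern the algorithm as it is specified in [5]. In our runs we choose the initial basis, the ties between highest elements, and the basis used by each push. For $q<n^2$ we also choose the leaving element. They are not lower bounds for the membership problem, which has other algorithms, such as Narayanan's [7].

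We know of no earlier lower bound for this algorithm. The closest work is that of Cheriyan and Maheshwari [2], who gave tight examples for the highest level rule in the maximum flow algorithm of Goldberg and Tarjan [6]. From such examples we borrow the idea of repeatedly spreading an excess over many elements of one level. Here, in addition, the bases created along the way must be kept from coinciding. Quanrud [9] and Eickhoff et al. [4] gave efficient implementations of the framework of [5] for matroid union with integer capacities and for polymatroid sum, respectively.

Throughout, $M=(S,r)$ is a matroid with $n=|S|$, independence polytope $P(r)$ and base polytope $B(r)$. The fundamental circuit of an element $s$ outside a basis $B$ is $C(B,s)$. We write $B-t+s$ for $(B\setminus\{t\})\cup\{s\}$. The **trace** of $B$ on $X$ is $B\cap X$. Levels are denoted by $\theta$, and $\theta_{\min}(X)$ and $\widetilde\theta(X)$ are the minimum and the sum of $\theta$ over $X$.

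## 2 The algorithm and an upper bound

The input is $M$ and a vector $g\ge 0$. The algorithm keeps a level function $\theta:S\to\{0,\dots,n\}$ and a convex combination $x=\sum_B\lambda(B)\chi_B$ of bases. A basis is **active** if its **weight** $\lambda(B)$ is positive. Initially $\theta\equiv0$ and one basis is active. The **excess** of $s$ is $g(s)-x(s)$. The element is **$g$-larger** if its excess is positive and **neutral** if it is zero.

A pair $(B,t)$ is **admissible** for $s$ if $B$ is active, $s\notin B$, $t\in C(B,s)$ and $\theta(t)=\theta(s)-1$. The corresponding **push** moves the weight $\min\{g(s)-x(s),\lambda(B)\}$ from $B$ to $B-t+s$. We say that $s$ **ejects** $t$ from $B$. The push is **neutralizing** if $s$ becomes neutral.

A **treatment** of a $g$-larger element $s$ makes pushes until $s$ is neutral or has no admissible pair. If $s$ is still $g$-larger, it is then **lifted**, that is, $\theta(s)$ grows by one. A treatment may move many bases whole, but it can split only the last one it uses. The lifts divide the run into **phases**.

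The algorithm always treats a $g$-larger element of highest level below $n$. It stops when no element is $g$-larger, or when some level is empty and no $g$-larger element lies under it. We use the following facts from [5, Lemma 2.1 and Section 3].

**(F1)** $\theta_{\min}(C(B,u))\ge\theta(u)-1$ for every active $B$ and $u\notin B$.

**(F2)** If $(B,t)$ is admissible for $s$, then $\theta_{\min}(C(B-t+s,u))\ge\theta_{\min}(C(B,u))$ for every $u\notin B+s$.

**(F3)** If $g\in P(r)$, the algorithm does not stop while there is a $g$-larger element.

A **reduction**, made between two treatments, rewrites the same $x$ as a convex combination of a subset of the active bases. A run is **consistent** with a linear order of $S$ if each push at $s$ ejects the earliest element occurring in any admissible pair for $s$. This is the lexicographic rule.

**Theorem 2.1.** *Let $\rho=\min\{r(S),n-r(S)\}$. A run, with or without reductions, never has more than $n^3+1$ active bases. If it never has more than $q$, then it makes at most $\rho n^3+q\,r(S)\,n$ pushes.*

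**Proof.** The first statement is proved as in [5]. Within a phase the levels of the treated elements do not increase, and a push creates excess only under the treated element. Hence a phase has at most $n$ neutralizing pushes, and the run has at most $n^3$. Only these pushes can increase the number of active bases, each by one.

For the second statement we adapt the potential used for matroid partition in [5, Lemma 2.4]. Let $\mu$ be the maximum of $\widetilde\theta$ over all bases, attained by $B^*$, and put $d(B)=\mu-\widetilde\theta(B)$. By Brualdi's theorem [1], there is a bijection $\pi:B^*-B\to B-B^*$ with $\pi(u)\in C(B,u)$ for all $u$. Hence (F1) gives
$$0\le d(B)\le|B^*-B|\le\rho$$
for every active $B$.

Let $\Phi$ be the unweighted sum of $d(B)$ over the active bases. It starts at zero and is never negative. At a push, $d(B-t+s)=d(B)-1$. A non-neutralizing push makes $B$ inactive, so it lowers $\Phi$ by at least one. A neutralizing push raises $\Phi$ by at most $\rho-1$, and a reduction does not raise it. A lift raises $\Phi$ by at most $q$ times the increase of $\mu$, and $\mu\le r(S)n$. So there are at most $(\rho-1)n^3+q\,r(S)\,n$ non-neutralizing pushes. •

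**Remark** Admissible pairs can be found with $O(n^4+qn^2)$ calls of the subroutine of [5], which decides for given $B$ and $s$ whether some $(B,t)$ is admissible. In the spirit of the current edges of [6], mark $(B,s)$ after a negative answer and do not test marked pairs. Erase the marks of $s$ when it is lifted. By (F2), a newly active basis may inherit the marks of the basis it came from. The number of unmarked pairs starts at $n$. It grows by at most $n$ at a neutralizing push and by at most $q$ at a lift, and it does not grow otherwise. Each negative answer lowers it, and each positive answer yields a push.

## 3 A frame for the examples

Our examples consist of a *fan* and several *blocks*, which are processed one after another. Elements whose turn has not come are on level 0, so the highest level rule allows them to wait. The fan lets the excess of a block climb to a prescribed level $h\ge3$ and then absorbs it. This is what makes the instances feasible.

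We multiply $\lambda$ and $g$ by $K=(h+2)(\Lambda+1)$, where $\Lambda$ is a large integer. Thus the weights sum to $K$.

### 3.1 The fan

Take nodes $v_0,\dots,v_h$ and edges $p_i=v_0v_i$ and $f_i=v_{i-1}v_i$ for $1\le i\le h$. The edges $p_1$ and $f_1$ are parallel. The linear order begins with $p_h,p_{h-1},\dots,p_1$. We need the spanning trees
$$F_0=\{p_1,\dots,p_h\},\qquad F_i=F_0-p_i+f_i\ \ (i\ge1),\qquad F'_i=F_0-p_{i-1}+f_i\ \ (i\ge2).$$
The initial tree contains $f_i$ for odd $i$ and $p_i$ for even $i$. Put $g(p_i)=K-\Lambda$ for all $i$, and $g(f_i)=\Lambda+1$ for $i\ge2$. The element $f_1$ will never be treated, so $x(f_1)$ never increases. We define $g(f_1)$ as its value at the end of the whole run.

Suppose that $\theta(p_i)=i$ for $i\le j$ and that $p_j$ has some excess. In a **descent**, $p_i$ ejects $p_{i-1}$ from $F_i$ for $i=j,\dots,2$, and then $p_1$ ejects $f_1$ from $F_1$. This removes the excess and moves weight only to $F_0$ and the trees $F'_i$. Our descents are consistent: $p_{i-1}$ is the earliest element of its level, and $p_1$ will be missing only from $F_1$ and $F_2'$, where it can eject nothing but $f_1$.

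**Lemma 3.1.** *There is a consistent sequence of treatments after which $\theta(p_i)=i$ and $\theta(f_i)=i-1$ for all $i$, and every edge except $f_1$ is neutral. The active trees are then among $F_0,F_i,F'_i$, and each $F_i$ with $i\ge1$ has weight at least $\Lambda-h$.*

**Proof.** We proceed in stages $i=1,\dots,h$. In stage $i$ we ignore the edges of larger index, since they lie in no fundamental circuit of the other edges. The choice of $K$ ensures that $F_0$ has enough weight. In stage 1, the edge $p_1$ is lifted and ejects $f_1$, leaving weight $\Lambda$ on $F_1$.

Let $i\ge2$. If $i$ is even, $f_i$ is lifted to level 1 and ejects $p_i$ from $F_0$, with weight $\Lambda+1$. Then $p_i$ has excess 1. If $i$ is odd, $p_i$ is lifted to level 1 and ejects $f_i$ from every active tree. It uses $F_i$ last and leaves weight $\Lambda$ there. Then $f_i$ has excess 1.

Now the two edges take turns. The one with the excess is lifted twice and ejects the other, moving a unit of weight between $F_0$ and $F_i$. In both cases $f_i$ pushes on the levels with the parity of $i-1$. We stop after its push on level $i-1$.

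Besides $p_i$ and $f_i$, their fundamental circuits can contain only $p_{i-1}$, $f_{i-1}$ and (for $i\ge3$) $p_{i-2}$. These have level at least $i-2$, so all the lifts are legal. A choice of the leaving element arises only on level $i-1$, and there $p_i$ is the earliest candidate.

At this point $p_i$ has level $i-2$ and excess 1. It is missing only from $F_i$, which has weight $\Lambda+1$ and in which its circuit is $\{p_i,f_i,p_{i-1}\}$. So it is lifted twice, and a descent of weight 1 ends the stage. •

### 3.2 Blocks

Write $p=p_h$. A **block** is a matroid $N=N^+/p$ on a set $E$, together with an initial basis. Here $p$ is neither a loop nor a coloop of $N^+$.

The matroid $M$ is the parallel connection along $p$ of the fan and all the matroids $N^+$ (see [8, Section 7.1]). Its circuits are those of the parts, and the sets $(C\cup C')-p$ where $C$ and $C'$ are circuits through $p$ in different parts. For graphs, this means gluing along the edge $p$. The initial basis of $M$ is the union of the initial tree and the initial bases of the blocks. The run begins with Lemma 3.1.

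**Lemma 3.2.** *Suppose that the fan has the levels of Lemma 3.1 and that $B$ is an active basis whose trace on $E$ is a basis of $N$. Let $e\in E-B$, and let $C^+$ be its fundamental circuit with respect to $(B\cap E)+p$ in $N^+$.*

*(a) If $\theta(e)\le h-1$, then $e$ can eject the same elements from $B$ in $M$ as from $B\cap E$ in $N$.*

*(b) If $\theta(e)=h$, $p\in C^+$, and the trace of $B$ on the fan is $F_h$, then $e$ can eject $p_{h-1}$ from $B$.*

**Proof.** The fundamental circuit of $e$ in $N$ is $C^+-p$. If $p\in B$ or $p\notin C^+$, then $C(B,e)=C^+$. Otherwise $C(B,p)$ lies in a part other than $N^+$, because $(B\cap E)+p$ is independent. In this case $C(B,e)=(C^+\cup C(B,p))-p$.

By (F1), the elements of $C(B,p)$ have level at least $h-1$, which gives (a). In (b), we have $C(B,p)=\{p,f_h,p_{h-1}\}$. •

Below level $h$ we can therefore work in $N$ alone. In particular, a $g$-larger element on the lowest level of its block has no admissible pair and is lifted when treated. Only the other lifts will need a justification.

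The work in a block ends in one of two ways. Either all its elements are neutral, or all but one are neutral and that one has reached level $h$. In the second case the element **exits**: it ejects $p_{h-1}$ from bases as in (b), and a descent follows. This is consistent, since $p_{h-1}$ is the earliest element on level $h-1$.

The bases that are active when the turn of a block comes are its **labels**. Until the exit, an active basis is determined by its label, with which it agrees outside $E$, and by its **state**, which is its trace on $E$. Bases with different labels never coincide. This remains true at the exit, since all exiting bases have the same trace on the fan.

The **source** is the union of $F_h$ and the initial bases of all blocks. All weight moved in the blocks comes originally from the source. The total taken from the source and the total weight of the descents will not depend on $\Lambda$. We take $\Lambda$ so large that neither the source nor any $F_i$ runs out.

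At the end all elements are neutral, so $g=x$ and $g/K\in B(r)$. By (F3), the algorithm does not stop earlier. The sequences described below are therefore complete runs.

### 3.3 Two small blocks

Let $N^+(a,b)$ be a cycle formed by $p$, by $a$ edges called **rows**, and by one more edge, which is replaced by $b$ parallel edges called **columns**. The bases of $N(a,b)=N^+(a,b)/p$ are the set $*$ of all rows, which is the initial basis, and the sets
$$[w,e]=*-w+e$$
for a row $w$ and a column $e$. The possible exchanges are as follows.

- In $*$, a column $e$ can eject any row $w$, giving $[w,e]$.
- In $[w,e]$, the row $w$ can eject another row $w'$, giving $[w',e]$, or the column $e$, giving $*$.
- In $[w,e]$, another column $e'$ can eject only $e$, giving $[w,e']$.

In the first two cases the circuit $C^+$ contains $p$.

A **splitter** of weight $\tau$ is $N(1,1)$, with row $w$ and column $e$, where $g(e)=\tau$ and $g(w)=K-\tau$. The column is lifted and makes one push on the source. This creates a basis of weight $\tau$ and leaves both elements neutral.

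For the second block, let $h=2m+2$ and let $D_1,\dots,D_m$ be labels of weight more than $\tau$ that were created by splitters. A **pendulum** of weight $\tau$ is $N(1,1)$ with $g(e)=(m+1)\tau$ and $g(w)=K-m\tau$.

First $e$ is lifted and moves weight $(m+1)\tau$ of the source to state $[w,e]$, so $w$ has excess $\tau$. Then, for $i=1,\dots,m$, the row is lifted to level $2i$ and returns $\tau$ of this weight to state $*$, after which the column is lifted to level $2i+1$ and splits weight $\tau$ off $D_i$. Finally $w$ is lifted to level $h$ and exits, using the weight $\tau$ of the source label that remains in $[w,e]$. Thus a pendulum splits off $m$ distinct bases of weight $\tau$, one from each $D_i$.

## 4 Runs with many bases

**Theorem 4.1.** *Let $m\ge2$ and $1\le\kappa\le m$. There are a series-parallel graph with $14m+10$ edges, a point of its spanning tree polytope, and a consistent run without reductions that makes at least $\kappa m^4$ pushes. The run ends with at least $\kappa m^2$ active bases and never has more than $13\kappa m^2$.*

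**Proof.** Let $h=2m+2$. We begin with $m$ splitters of weight $m^2+m+1$, which create $D_1,\dots,D_m$. Next, $m$ pendulums of weight 1 create $m^2$ bases of weight 1, the **runners**. Then $m$ pendulums of weight $m$ create $m^2$ bases of weight $m$, the **stocks**. We index both families by the pairs $(i,k)$ with $1\le i,k\le m$.

Two more blocks follow. The first splits $\kappa m^2$ distinct bases off the stocks. The second pushes each of these at least $m^2$ times.

**The main block** This is $N(2m+3,m+3)$. Its rows are $w_1,\dots,w_m$, $u_0,\dots,u_m$, $b,b'$, and its columns are $c,a_1,\dots,a_m,y,z$. They are ordered as
$$c,\ a_1,\dots,a_m,\ w_1,\dots,w_m,\ u_0,\dots,u_m,\ y,\ b,\ b',\ z .$$
Put $T=m^2$. Consider the following distribution of weights.

- The source label has weight $3mT$ in $[b',c]$, weight $3mT$ in $[w,y]$ for every row $w$, and weight $m$ in each $[u_0,a_k]$.
- All stocks are in $[u_0,z]$.
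- Everything else, including the runners, is in $*$.

Define $g$ on the block so that in this distribution $b'$ has excess $T$ and the other elements are neutral.

We reach this distribution as follows. Each column in turn is lifted to level 1 and ejects $w_1$ from exactly the weight destined for that column. This is consistent, as the columns still on level 0 are in no active basis. Then the rows are lifted to level 1 in order. The excess of a row other than $b'$ is the weight destined for later rows. It passes this weight on by ejecting the next row, which is the earliest element of the block on level 0. Only the basis in column $y$ has to be split, and it is used last.

We are now in a **standard position** on level $j=1$, by which we mean the following.

1. The whole block is on level $j$. The row $b'$ has excess $T$, and the other elements are neutral.
2. The runners are in $*$, and the unused weight of the stocks is in $[u_0,z]$.
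3. Only one active basis contains $a_k$. It has the source label, state $[u_0,a_k]$ and weight $m$.
4. Every active state $[w,e]$ with $w\in\{w_1,\dots,w_m,b\}$ has $e=y$.

A **period** leads from a standard position on level $j$ to one on level $j+2$. We perform $m$ periods. Pushes use the source label unless another label is named.

To **pass** the excess $T$ along a sequence of elements means that each of them in turn is lifted once and, unless it is the last, ejects its successor. For this a row $w$ uses the state $[w,y]$, and the column $y$ uses $*$. A row may also **carry** other bases from which it is missing. It pushes these first, each one whole, and takes only the rest from $[w,y]$.

**Step 1.** The row $b'$ is lifted to level $j+1$ and ejects $c$ from $[b',c]$. Then $c$ is lifted and ejects $a_1,\dots,a_m$, in this order, from the bases containing them. Each $a_k$ now has excess $m$ and is in no active basis.

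**Step 2.** For $k=1,\dots,m$, the column $a_k$ is lifted to level $j+1$ and ejects $w_1$ from the runners $(1,k),\dots,(m,k)$.

**Step 3.** The excess $T$ is passed along $w_1,\dots,w_m,u_0,\dots,u_m,y,b$. The row $w_i$ carries the runners $(l,k)$ with $l>i$. Afterwards runner $(i,k)$ is in $[w_i,a_k]$, and the whole block except $z$ is on level $j+1$.

**Step 4.** The row $b$ is lifted to level $j+2$ and ejects $w_1$ from $[b,y]$. Then the following is done for $i=1,\dots,m$.

- The row $w_i$, whose excess is $(m-i+1)m$, is lifted to level $j+2$. For $k=1,\dots,m$ it ejects $a_k$ from runner $(i,k)$, which returns to $*$. If $i<m$, it spends its remaining excess by ejecting $w_{i+1}$ from $[w_i,y]$.
- Each $a_k$, having excess 1, ejects $z$ from stock $(i,k)$. This creates a basis of weight 1 in state $[u_0,a_k]$, which we call a **piece**.

**Step 5.** Now only $z$ has an excess in the block, namely $T$. It is lifted twice and ejects $c$ from $[b',c]$. Then $c$ is lifted to level $j+2$ and ejects $a_1,\dots,a_m$, in this order, from the bases containing them. These are the $T$ new pieces, and they move to $[u_0,c]$. Next each $a_k$ in turn is lifted to level $j+2$ and ejects $u_0$ from $*$, with weight $m$.

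**Step 6.** The excess $T$ is passed along $u_0,\dots,u_m,y,b'$. In period number $\iota\le\kappa$, the new pieces are carried to the state $[u_{m+1-\iota},c]$ and left there. In later periods they stay in $[u_0,c]$.

**Claim 4.2.** *These steps are treatments of a consistent run, and they end in a standard position on level $j+2$.*

**Proof.** The only lifts not made from the lowest level of the block are those in Step 4. At that time $z$ is alone on level $j$. No state $[b,z]$ or $[w_i,z]$ is active, so these lifts are legal.

In Steps 2 and 5, all $g$-larger elements of the block are on one level whenever the next $a_k$ is selected. In Step 4, the elements $a_k$ and $w_{i+1}$ are tied on level $j+1$, while $z$ waits on level $j$. At other times the block has a single $g$-larger element. So the highest level rule is obeyed.

In Steps 1, 3 and 6, and in the pushes of $z$ and $c$ in Step 5, the ejected element is the earliest one on its level in the block, apart from columns that are in no active basis. The same holds for all pushes of the $a_k$.

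It remains to consider the rows in Step 4. The row $b$ occurs only with column $y$, so $w_1$ is its earliest candidate. The row $w_i$ occurs only with column $y$ and in its $m$ runners. So its earliest candidates are successively $a_1,\dots,a_m$ and then, if $i<m$, the row $w_{i+1}$. Hence the steps are consistent.

In each treatment all bases but the last are moved whole. The source label loses at most $2T$ per period from each of $[b',c]$ and $[w,y]$, so these states do not run out. A stock loses one unit per period. Earlier pieces were left in rows of larger index, so a carried piece never meets another basis with its own label. The four conditions at the end can be read off from Steps 4, 5 and 6. •

After $m$ periods the block is on level $2m+1$. The row $b'$ is lifted to level $h$ and exits from $[b',c]$, where at least $mT$ weight is left. The first $\kappa$ periods have left $\kappa m^2$ pieces of weight 1. They are distinct, since the label of a piece determines $(i,k)$ and its state determines the period.

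**The last block** This is $N(m-1,1)$, a circuit with $m$ elements. Put $g=\kappa m^2$ on its column and $g=K$ on its rows. All pushes in it are made on the $\kappa m^2$ pieces just counted.

Between treatments, these pieces all miss the same element of the block. That element has excess $\kappa m^2$, and the others are neutral. If some element of the block is one level lower, the earliest such element is ejected from every piece. Otherwise the missing element is lifted. Thus the levels in the block differ by at most one.

For each $\ell=1,\dots,2m+1$, each of the first $m-1$ elements to reach level $\ell$ makes $\kappa m^2$ pushes there. This gives
$$(2m+1)(m-1)\kappa m^2\ge\kappa m^4$$
pushes. The first element to reach level $h$ exits using the pieces, which remain distinct.

**Counting** The fan and the graphs $N^+(a,b)$ are series-parallel, and gluing along an edge preserves this property. The number of edges is
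$$2h+2m+4m+(3m+6)+m=14m+10.$$

At any time, the active bases consist of at most $2h$ bases from Lemma 3.1, the $m$ bases $D_i$, one basis split from the source by each of the $2m$ pendulums, the $m^2$ runners, at most $\kappa+3$ bases for each stock, and at most $3m+7$ bases split from the source in the main block. The total is at most $(\kappa+4)m^2+10m+11\le13\kappa m^2$. • •

## 5 Runs with affinely independent bases

A reduction can change nothing when the characteristic vectors of the active bases are affinely independent. The next example therefore applies however often the reductions are made.

**Theorem 5.1.** *For $m\ge2$ there are a matroid on $n=12m+10$ elements, a point of its base polytope, and a run with at least $m^4$ pushes and never more than $n$ active bases, in which the active bases are affinely independent between any two treatments.*

This run is not required to be consistent.

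**Proof.** Let $h=2m+1$. We use $2m+3$ splitters to create the following labels:

- $Q_0,\dots,Q_{m-1}$, each of weight $m$;
- $R_0,\dots,R_{m-1}$, each of weight 1, and $R_m$ of weight $m^2-m$;
- $I$ and $I'$, each of weight $m^3$.

The groups $Q$ and $R$ both have total weight $m^2$.

There is one more block, for which $N^+$ is uniform of rank $2m+2$. Its set $E$ consists of two elements $c,c'$ and four disjoint $m$-element sets $W,A,X,Y$. Thus $N$ is uniform of rank $2m+1$, every exchange is possible in it, and every circuit $C^+$ contains $p$. The initial basis is $(W\cup Y)+c$.

In a **standard position** on level $j$, the elements of $W$, $Y$ and $c$ are on level $j$, and those of $A$, $X$ and $c'$ are on level $j+1$. Each element of $W$ has excess $m^2$, and the others are neutral. The states are
$$Q:\ (A\cup X)+c',\qquad R:\ (W\cup Y)+c',\qquad I:\ (W\cup A)+c .$$
The label $I'$ has the initial state with $c$ replaced by $c'$. All other labels have the initial state.

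The standard position on level 0 defines $g$. To reach it, lift each element of $(A\cup X)+c'$ once and push it into the labels that are to contain it. Each push moves a whole label and ejects an element of the initial basis that this label is to lose.

We use two operations on a set $U\in\{A,X,Y\}$. In both, $U$ is on the lowest level of the block, each of its elements has excess $m^2$, and the rest of the block is neutral.

**Swapping** Let $V$ be another of the four sets on that level, and take a group whose common state contains $V$ and avoids $U$. Pair $U$ with $V$. Each element of $U$ in turn is lifted and ejects its partner from all labels of the group. Then $U$ has replaced $V$ in the group, and the excess is on $V$.

**Raising** Let $e\in\{c,c'\}$ be the only other element of the block on the level of $U$. Let $J\in\{I,I'\}$ have a state that contains $e$ and avoids $U$. Each $u\in U$ in turn is lifted and ejects $e$ from $J$, with weight $m^2$. Then $e$ is lifted twice and reverses these $m$ pushes. The weights are as before, $U$ is one level higher, and $e$ is two levels higher.

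A period starts from a standard position on level $j$ with $m$ **waves**. Write $W=\{w_0,\dots,w_{m-1}\}$ and $A=\{a_0,\dots,a_{m-1}\}$, with the indices of $A$ taken modulo $m$.

In wave $i=0,\dots,m-1$, the element $w_i$ is lifted twice. The second lift is legal because $w_i$ is missing only from the group $Q$, whose states contain no element of level $j$. Then $w_i$ ejects $a_{i+k}$ from $Q_k$ for every $k$. Each element of $A$ now has excess $m$ and is on level $j+1$, above all other $g$-larger elements. We treat $a_0,\dots,a_{m-1}$ in this order.

To describe these treatments, divide the weight of the group $R$ into units numbered modulo $m^2$. Unit $\sigma$ is $R_\sigma$ for $0\le\sigma<m$, and the other units form $R_m$. Number the treatments of $A$ in the $m$ waves by $\nu=0,\dots,m^2-1$. Treatment $\nu$ pushes $a_\nu$ into the units
$$\nu,\ \nu+1,\ \dots,\ \nu+m-1,$$
in this order. From each unit it ejects the first remaining element of $Y$, in a fixed numbering of $Y$.

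**Claim 5.2.** *Each of these treatments consists of $m$ pushes of weight 1.*

**Proof.** Unit $\sigma$ is used by the treatments $\sigma-m+1,\dots,\sigma$ modulo $m^2$, so it receives each element of $A$ exactly once. The units $\sigma<m$ have their own labels.

Before treatment $\nu$, a unit $\sigma$ with $m\le\sigma<m^2$ has lost
$$\min\{m,\max\{0,\nu-\sigma+m-1\}\}$$
elements of $Y$. For $\nu\le\sigma\le\nu+m-2$, this number lies strictly between 0 and $m$, and no other unit of $R_m$ shares it. Hence each of the first $m-1$ units of the treatment is a whole active basis. At the last push the remaining excess is 1, so exactly one unit moves. •

The waves of a period thus contain at least $m^3$ pushes. After them, $W$ is on level $j+2$, the group $Q$ has state $(W\cup X)+c'$, the group $R$ has state $(W\cup A)+c'$, and each element of $Y$ has excess $m^2$. We continue as follows.

| Operation | New levels | Excess is then on |
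|---|---|---|
| raise $Y$, using $c$ and $I$ | $Y$: $j+1$, $c$: $j+2$ | $Y$ |
| $Y$ replaces $X$ in $Q$ | $Y$: $j+2$ | $X$ |
| $X$ replaces $A$ in $R$ | $X$: $j+2$ | $A$ |
| raise $A$, using $c'$ and $I'$ | $A$: $j+2$, $c'$: $j+3$ | $A$ |
| $A$ replaces $Y$ in $Q$ | $A$: $j+3$ | $Y$ |
| $Y$ replaces $W$ in $Q$ | $Y$: $j+3$ | $W$ |

The result is a standard position on level $j+2$, with the names $X$ and $Y$ interchanged.

In the $m$-th period we have $j=2m-2$, so $c'$ reaches level $h$ in the fourth operation. Instead of reversing the $m$ pushes, it exits using the $m$ bases they created. By then the waves have made at least $m^4$ pushes.

The matroid has $2h+2(2m+3)+4m+2=12m+10$ elements. There are never more than $2h+(2m+3)+m\le n$ active bases.

It remains to prove affine independence. The differences $\chi_{F_i}-\chi_{F_0}$ and $\chi_{F'_i}-\chi_{F_0}$ are the signed incidence vectors of the edges of a path with nodes $f_1,p_1,f_2,p_2,\dots$. So they are linearly independent, and this also covers the stages of Lemma 3.1. Each splitter adds a basis containing an element that lies in no other active basis. Hence the traces outside $E$ of the labels of the last block are affinely independent.

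Between treatments, at most one of these labels has more than one state, and its states are affinely independent. Indeed, for $R_m$ their traces on $Y$ form a strict chain. For $I$ and $I'$, each new state contains an element that no other state of that label contains.

In an affine dependence among the active bases, the coordinates outside $E$ force the coefficients of each label to sum to zero. So only the label with several states can have non-zero coefficients, and the coordinates in $E$ force these to vanish too. The argument also applies after the exit, which moves all of $I'$ and keeps the element given to it by its splitter. • •

## 6 The trade-off

**Theorem 6.1.** *Let $n\ge38$ and $n\le q\le n^3$. Among all runs on $n$-element matroids that never have more than $q$ active bases, the largest number of pushes is $\Theta(n^4+qn^2)$, whether or not reductions are allowed. The lower bound is attained with $g\in B(r)$. For $q\ge n^2$ it is attained by a consistent run on a graphic matroid.*

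**Proof.** The upper bound is Theorem 2.1. For the lower bound we may add loops with $g=0$, so examples with at most $n$ elements suffice.

If $q<n^2$, apply Theorem 5.1 with $m=\lfloor(n-10)/12\rfloor$. Otherwise apply Theorem 4.1 with $m=\lfloor(n-10)/14\rfloor$ and $\kappa=\min\{m,\lfloor q/n^2\rfloor\}$. Then $13\kappa m^2\le q$ and $\kappa m^4=\Omega(qn^2)$. •

**Corollary 6.2.** *Over all runs without reductions, the worst case is $\Theta(n^5)$ pushes and $\Theta(n^3)$ bases in the output. The same holds over all consistent runs without reductions. Over all runs that reduce to at most $n$ bases after each phase, the worst case is $\Theta(n^4)$ pushes.*

**Proof.** The first two statements follow from Theorem 2.1 and from Theorem 4.1 with $\kappa=m$. In the last case there are never more than $2n$ active bases, so Theorems 2.1 and 5.1 apply. •

**Remarks** By Theorem 6.1, keeping $O(n^2)$ bases gives the same worst-case order of pushes as keeping $n$.

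Two questions remain open. We do not know whether the lexicographic rule and reductions together guarantee $o(n^4)$ pushes. We also do not know whether a rule for selecting the basis, such as the ordering that Quanrud [9] uses for integer capacities, guarantees $o(n^5)$ pushes without reductions. By Theorem 2.1, any rule that keeps $o(n^3)$ bases would do so.

## References

[1] R.A. Brualdi, *Comments on bases in dependence structures*, Bulletin of the Australian Mathematical Society 1 (1969) 161–167.

[2] J. Cheriyan and S.N. Maheshwari, *Analysis of preflow push algorithms for maximum network flow*, SIAM Journal on Computing 18 (1989) 1057–1086.

[3] W.H. Cunningham, *Testing membership in matroid polyhedra*, Journal of Combinatorial Theory, Series B 36 (1984) 161–188.

[4] K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch and L.A. Végh, *Faster dynamic auctions via polymatroid sum*, arXiv:2310.08454.

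[5] A. Frank and Z. Miklós, *Simple push-relabel algorithms for matroids and submodular flows*, EGRES Technical Report TR-2010-05 (July 2011); Japan Journal of Industrial and Applied Mathematics 29 (2012). Statements and numbering refer to the report.

[6] A.V. Goldberg and R.E. Tarjan, *A new approach to the maximum-flow problem*, Journal of the ACM 35 (1988) 921–940.

[7] H. Narayanan, *A rounding technique for the polymatroid membership problem*, Linear Algebra and its Applications 221 (1995) 41–57.

[8] J. Oxley, Matroid Theory, second edition, Oxford University Press, 2011.

[9] K. Quanrud, *Faster exact and approximation algorithms for packing and covering matroids via push-relabel*, arXiv:2303.01478.

[10] P. Schönsleben, Ganzzahlige Polymatroid-Intersektions-Algorithmen, Ph.D. Thesis, ETH Zürich, 1980.
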